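# Minimax exponents for assessing the stationary risk of long-memory superposed jump CIR processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Superpositions of jump Cox–Ingersoll–Ross processes describe environmental variables with long memory, and their stationary risks have closed forms. We determine how accurately these risks can be learned from $n$ equally spaced, noise-free observations when the distribution of reversion speeds is unknown. We assume a nondegenerate diffusion part, tempered stable jumps or none, scalar parameters in compact ranges, and a minimum weight on moderate speeds. The Feller index is at most $\Theta$, and the autocorrelation is $O(h^{-\alpha})$ with $0<\alpha\le1$. The minimax error in probability is then $n^{-\gamma+o(1)}$, where

$$\gamma=\min\Big\{\frac12,\ \frac{\alpha}{\alpha+\kappa}\Big\},\qquad \kappa=\min\Big\{\frac23,\ \frac{\Theta}{1+\Theta}\Big\}.$$

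This holds for the mean, for the stationary law in Wasserstein distance, and, at small risk parameters, for the exponential disutility and its closed-form Orlicz bounds. For $\Theta\ge2$, long memory therefore costs nothing in the exponent exactly when $\alpha\ge2/3$. For every $\alpha<1$, the sample mean is suboptimal by a power of $n$. Our estimator detects small slow components through Laplace functionals on sparse random sets. It is a theoretical construction and is not computationally efficient.

**Keywords**

long-memory processes; superposition; Cox–Ingersoll–Ross process; model uncertainty; minimax estimation; Orlicz risks

## 1. Introduction

### 1.1 Problem background

Yoshioka and Yoshioka [1] modelled river water quality by a superposition of jump Cox–Ingersoll–Ross processes with different reversion speeds, called the supJCIR process. Because data are limited, they surrounded its exponential disutility with upper and lower Orlicz bounds. The width of this band is set by aversion coefficients chosen by the user. This leaves open how much uncertainty a record of a given length actually leaves.

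The difficulty lies in the slow components. The mean and the logarithms of the stationary risks in [1] are proportional to the total weight of all components, including those that hardly relax during the record. A parametric distribution of speeds supplies this weight by extrapolation. Without such an assumption, it must be measured.

For stationary Gaussian series with autocorrelation of order $h^{-\alpha}$, $\alpha<1$, the sample mean has error $n^{-\alpha/2}$, and the best linear estimator improves only the constant [2,3]. For superposed Ornstein–Uhlenbeck processes [4] with finite variance and bounded-variation driving noise, its error is of order $n^{-\alpha/(1+\alpha)}$ [5]. Moment estimators for parametric superpositions were studied in [6], and a wavelet estimator of the memory of a Poisson superposition in [7].

The closest minimax result we know is that of Herrera-Marín [8]. For Hawkes processes whose slow relaxation mass has a power envelope with exponent $\alpha$, the branching ratio has minimax rate $T^{-\alpha/(2\alpha+1)}$, attained by a quadratic statistic. We use the same kind of envelope, and our lower bound also moves slow mass. We know of no earlier minimax result for the stationary law of a superposition of CIR processes.

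### 1.2 Objective and contributions

Our objective is the minimax exponent of the stationary risk over the class defined in **Section 3.1**. The volatility, the jump parameters, and the whole distribution of speeds are unknown. We prove matching upper and lower exponents. They exhibit a transition at $\alpha=\kappa$, inside the long-memory range, and they strictly improve on the sample mean for all $\alpha<1$.

The improvement comes from the branching structure of the model. A slow component makes rare large excursions, which dominate the error of the sample mean. It also makes many small excursions, which carry much more information about its weight. These are hidden under the fast components, and the main task is to count them with negligible bias.

The proof borrows three general ideas: estimation by pairwise tests [9], covering mixtures by matching moments [10], and second-moment bounds for random sets that rarely intersect [11,12]. The speed-selective statistics, their variance bound, and their assembly across speeds are developed here.

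**Section 2** describes the model and **Section 3** states the results. **Section 4** evaluates the exponents for the models fitted in [1], and **Section 5** concludes. The **Appendices** contain the proofs.

## 2. Stochastic model

### 2.1 One-dimensional model

The jump CIR process solves

$$\mathrm dX_t=(a-rX_t)\,\mathrm dt+\sigma\sqrt{rX_t}\,\mathrm dB_t+\mathrm dL_t,\tag{1}$$

where $a,r,\sigma>0$ and $L$ is a driftless subordinator with Lévy measure $v$. Put $s=\sigma^2/2$, and let $w$ be the image of $(s/a)v$ under $z\mapsto z/s$. Write $w_k=\int z^kw(\mathrm dz)$.

We use the classical cluster representation of branching processes with immigration [13,14]. Let $\mathbf P_z$ be the law of $\mathrm d\xi=-\xi\,\mathrm dt+\sqrt{2\xi}\,\mathrm dB$ started at $z$, and let $\mathbf n=\lim_{z\downarrow0}\mathbf P_z/z$ be its excursion measure. Give birth times Lebesgue measure on $\mathbb R$, and give the subsequent paths the measure $\mathbf n+\int\mathbf P_z\,w(\mathrm dz)$. Paths are zero before birth. Let $\mathbf N_r$ be the image of the resulting path measure under $\xi\mapsto(s\xi_{rt})_t$.

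The stationary solution of (1) is the sum of the points, called *clusters*, of a Poisson process with intensity $\frac a{sr}\mathbf N_r$. The measure $\mathbf N_r$ is shift invariant, and each cluster is positive on a single interval. After birth, a cluster is Markov with

$$\mathbb E_xe^{-\lambda\xi_t}=e^{-xu_{rt}(\lambda)},\qquad u_z(\lambda)=\frac{\lambda e^{-z}}{1+s\lambda(1-e^{-z})}.\tag{2}$$

For $x>0$,

$$\mathbf N_r(\xi_0\in\mathrm dx)=\phi(x/s)\frac{\mathrm dx}x,\qquad \phi(x)=e^{-x}+\int_0^xe^{y-x}w((y,\infty))\,\mathrm dy.\tag{3}$$

Equivalently,

$$\ell_1(\lambda):=\int(1-e^{-\lambda\xi_0})\,\mathrm d\mathbf N_r=\int_0^{s\lambda}\frac{u+\int(1-e^{-uz})w(\mathrm dz)}{u(1+u)}\,\mathrm du.\tag{4}$$

### 2.2 The superposed model

For a distribution of speeds $\pi$ as in [1], set

$$m(\mathrm dr)=\frac as\frac{\pi(\mathrm dr)}r,\qquad \theta=m((0,\infty))=\frac{2a}{\sigma^2}\int\frac{\pi(\mathrm dr)}r.\tag{5}$$

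We call $\theta$ the *Feller index*. It is not the gamma scale denoted by $\theta$ in [1].

The supJCIR process $Y$ is the sum of Poisson clusters with intensity $\mathbf N=\int\mathbf N_r\,m(\mathrm dr)$. This definition applies to every finite measure $m$. We write $P=(s,w,m)$ for both the model and its law. The law of $Y_0$ depends only on $(\theta,s,w)$, and

$$\mathbb EY_0=\theta s(1+w_1),\qquad \mathrm{ACF}(h)=\theta^{-1}\int e^{-rh}m(\mathrm dr).\tag{6}$$

## 3. Estimation of stationary risks

### 3.1 Model class and risks

We observe $Y_1,\dots,Y_n$. Fix $\alpha\in(0,1]$, $\Theta>0$ and $A\ge2+\Theta+2/\Theta$. The class $\mathcal P$ consists of the models satisfying

$$w(\mathrm dz)=\mu z^{-1-\nu}e^{-\beta z}\mathrm dz,\qquad s,\beta\in[A^{-1},A],\quad\mu\in[0,A],\quad\nu\in[-A,1-A^{-1}],\tag{7}$$

$$\theta\le\Theta,\qquad m([A^{-1},A])\ge A^{-1},\qquad m((0,r])\le Ar^\alpha\quad(r>0).\tag{8}$$

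The family (7) includes exponential jumps and the absence of jumps. Up to constants, the last condition in (8) means $\mathrm{ACF}(h)=O(h^{-\alpha})$. No smoothness of $m$ is assumed. Set

$$\vartheta=\min\{\Theta,2\},\qquad\kappa=\frac{\vartheta}{1+\vartheta},\qquad\gamma=\min\Big\{\frac12,\frac\alpha{\alpha+\kappa}\Big\}.\tag{9}$$

With $\|w\|=\int ze^{z/(2A)}|w|(\mathrm dz)$, define

$$\operatorname{dist}(P,P')=|\theta-\theta'|+|s-s'|+\|w-w'\|.$$

We consider risks of the form

$$\mathcal R(P)=\theta\int_0^p\frac{su+\int U(suz)\,w(\mathrm dz)}{u(1-\tau su)}\,\mathrm du.\tag{10}$$

Here $\tau\in\mathbb R$, and $U\ge0$ is $C^1$ on $[0,\infty)$ with $U(0)=0$ and $|U'(y)|\le C_Ue^{C_Uy}$. The risk parameter $p>0$ is fixed and satisfies $2A|\tau|p\le1$ and $2A^2C_Up\le1$.

The choice $U(y)=e^y-1$, $\tau=1$ gives $\log\mathbb Ee^{pY_0}$. For power Orlicz functions, the logarithms of the stationary closed forms in Propositions 1 and 2 of [1] also have the form (10). To see this, use the Riccati solution as the integration variable in (34) and (43) of [1]. This gives $\tau=1+\bar\lambda$ and $\tau=1-\underline\lambda$, respectively.

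A *target* is any of $\theta$, $\mathbb EY_0$, $\mathcal R$, $e^{\mathcal R}$, or the law of $Y_0$ with the 1-Wasserstein distance. Every target has two properties on $\mathcal P$:

- It is Lipschitz with respect to $\operatorname{dist}$.
- For fixed $(s,w)$, it changes by at least a constant times the change in $\theta$.

For the scalar targets, these follow from (6) and (10). For the law, couple the common part of the two Lévy measures. At $s=s'=1$ this bounds the distance by $\int|\theta\phi-\theta'\phi'|\,\mathrm dx$, and $s$ is only a scale. The difference of means gives the lower bound.

### 3.2 The upper bound

The following is the main result (proof in **Appendix A**).

***Proposition 1***

*For every $\varepsilon>0$ there are estimators $\hat P_n=\hat P_n(Y_1,\dots,Y_n)\in\mathcal P$, depending only on $\alpha,\Theta,A,\varepsilon$, such that*

$$\sup_{P\in\mathcal P}P\big(\operatorname{dist}(\hat P_n,P)>n^{-\gamma+\varepsilon}\big)\longrightarrow0.$$

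*Consequently, every target is estimated with error $O(n^{-\gamma+\varepsilon})$ in probability, uniformly over $\mathcal P$.*

***Remark 1*** The exponent has the following heuristic explanation. A level shift of height $x$ becomes visible after about $x^{-\vartheta}$ observations. A cluster of speed $r$ and height $x$ lives for about $x/r$, so it is visible when $x\ge r^{1/(1+\vartheta)}$. A weight $r^\alpha$ at speed $r$ produces about $nr^{1+\alpha}/x=nr^{\alpha+\kappa}$ such clusters. The smallest measurable weight is therefore $n^{-\alpha/(\alpha+\kappa)}$.

### 3.3 The lower bound

The exponent cannot be improved (proof in **Appendix B**).

***Proposition 2***

*(a) Fix $P=(s,w,m)\in\mathcal P$ and $0<\theta_1<\min\{\theta,2\}$. Put $\kappa_1=\theta_1/(1+\theta_1)$ and $r_n=(n\log^2n)^{-1/(\alpha+\kappa_1)}$. The total variation distance between the laws of $(Y_1,\dots,Y_n)$ under $P$ and under $(s,w,m+r_n^\alpha\delta_{r_n})$ tends to zero.*

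*(b) For every target and every $\varepsilon>0$,*

$$\liminf_{n\to\infty}\ \inf_{\text{estimators}}\ \sup_{P\in\mathcal P}P\big(\text{error}\ge n^{-\gamma-\varepsilon}\big)\ge\tfrac12.$$

The sample mean $\bar Y_n$ does not attain this exponent when $\alpha<1$ (proof in **Appendix C**).

***Proposition 3***

*Let $P\in\mathcal P$ satisfy $m((r,2r])\ge cr^\alpha$ for some $c>0$ and all small $r$. Then*

$$\liminf_{n\to\infty}P\big(|\bar Y_n-\mathbb EY_0|\ge\tfrac12n^{-\alpha/(1+\alpha)}\big)>0.$$

***Remark 2*** **Proposition 2(a)** holds even when $P$ has short memory. A confidence band that is valid under both models must therefore have width of order at least $r_n^\alpha$, even for data that show no long memory.

## 4. Case study

We evaluate the exponents at the parameters reported in Tables 1–3 of [1], without reanalysing the data. A gamma distribution $\pi$ with shape $\omega$ gives $\alpha=\omega-1$ and satisfies the assumption of **Proposition 3**. Both fitted Feller indices exceed 2, so $\kappa=2/3$.

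**Table 1.** Error exponents for the Hii River models.

| | $\alpha$ | $\theta$ | Sample mean, at best | Minimax $\gamma$ |
|---|---|---|---|---|
| Total nitrogen ($y=0.95$) | 0.62 | 15.0 | 0.38 | 0.48 |
| Sulfate (reduced model) | 0.52 | 4.6 | 0.34 | 0.44 |

Both indices lie below the threshold $2/3$. In both cases, more than half of the exponent lost by the sample mean relative to $1/2$ is recoverable. These statements are asymptotic and give no constants for the 30-year record.

## 5. Conclusions

Over the class (7)–(8), the stationary law and the risks (10) have minimax error $n^{-\gamma+o(1)}$ in probability. Not knowing the memory kernel costs a power of $n$ exactly when $\alpha<\kappa$.

We have not determined the factor $n^{o(1)}$, and our estimator requires a search that is impractical. An efficient algorithm, nonparametric jump measures, and the case $\sigma=0$ are not covered.

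## Appendix A. Proof of Proposition 1

Fix $0<\eta\le\alpha\kappa/100$ with $10\eta/\kappa<\varepsilon$, and put $c_*=\alpha/16$. The block length $N$ is large. An integer $M$, depending only on $\alpha,\Theta,\eta$, will be taken large enough in Sections A.5 and A.6. Constants in $\lesssim$ and $O(\cdot)$ may depend on $\alpha,\Theta,A,\eta,M$, but not on $N$ or the model.

A *weight* is a finitely supported function $f\ge0$ on $\mathbb R$, with mass $|f|=\sum f_t$ and pairing $\langle f,\xi\rangle=\sum f_t\xi_t$. Define

$$K(f;r)=\int(1-e^{-\langle f,\xi\rangle})\,\mathrm d\mathbf N_r,\qquad\ell(f)=\int K(f;r)\,m(\mathrm dr),\qquad W(f)=e^{\ell(f)-\langle f,Y\rangle}.$$

The Poisson exponential formula gives $\mathbb EW(f)=1$ and

$$\mathbb E[W(f)W(g)]=e^{Q(f,g)},\qquad Q(f,g)=\int(1-e^{-\langle f,\xi\rangle})(1-e^{-\langle g,\xi\rangle})\,\mathrm d\mathbf N.\tag{11}$$

The function $Q$ is increasing and subadditive in each argument, and $0\le Q(f,g)\le\ell(f)$.

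By (4), both $\ell_1(\lambda)\le(1+w_1)\log(1+s\lambda)$ and $\ell_1(\lambda)\le\log(1+s\lambda)+O(1)$ hold. Put $H(z)=-\log(1-e^{-z})$. Then

$$\mathbf N_r(\xi_0>0,\xi_t>0)=\ell_1(u_{rt}(\infty))\lesssim H(rt),\qquad\int H(rt)\,m(\mathrm dr)\lesssim t^{-\alpha}.\tag{12}$$

The second bound follows from (8) by integration by parts.

### A.1 Reduction to two models

Let $\mathcal F$ be the set of weights on $\{1,\dots,N\}$ with mass at most $N^{1/\kappa}$. Two models in $\mathcal P$ are *twins* if their functions $\ell$ differ by at most $N^{-10}$ on $\mathcal F$.

**Lemma A1.** *For $f\in\mathcal F$, the function $K(f;\cdot)$ extends analytically to a fixed sector around $(0,\infty)$, where it is bounded by $N^{O(1)}$. There is a set $\mathcal N\subset\mathcal P$ with $\log|\mathcal N|\lesssim\log^3N$ that contains a twin of every model.*

*Proof.* Put $\lambda_N=f_N$ and $\lambda_{t-1}=f_{t-1}+u_z(\lambda_t)$. Classifying clusters by the first integer time in $[1,N]$ at which they are alive, and using (2), gives

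$$K(f;z)=\ell_1(\lambda_1)+\sum_{t=2}^N\big[\ell_1(\lambda_t)-\ell_1(u_z(\lambda_t))\big].\tag{13}$$

Let $\delta=1/(4A^2)$ and $\Omega=\{\operatorname{Re}u>-\delta\}$. By (3), $\ell_1$ is analytic on $\Omega$ with $|\ell_1(u)|\lesssim|u|$.

Along the ray $\arg z=\varphi$, the Möbius maps $u_z$ are the flow of the vector field $-e^{i\varphi}u(1+su)$. At $u=-\delta+iy$, its real part is

$$(\delta-s\delta^2+sy^2)\cos\varphi+(1-2s\delta)y\sin\varphi.$$

This is positive for all $y$ when $|\varphi|$ is small. At infinity, in the coordinate $1/u$, the field equals $se^{i\varphi}$ and also points into $\Omega$. Hence $u_z(\Omega)\subset\Omega$ on a fixed sector.

The functions $\lambda_t+\delta$ and $u_z(\lambda_t)+\delta$ are therefore analytic in $z$ with positive real part. They are at most $|f|+\delta$ for real $z$. By the Schwarz–Pick lemma, they are $O(|f|+1)$ on a narrower sector. This proves the first assertion.

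For real $r$, the map $u_r$ is 1-Lipschitz on $[0,\infty)$. Thus (13) shows that $K$ is $N^{O(1)}$-Lipschitz in $(s,w)$, lies within $rN^{O(1)}$ of its limit at $0$, and lies within $e^{-r}N^{O(1)}$ of its limit at infinity.

Take $C$ large and cut $[N^{-C},N]$ into $O(\log N)$ intervals with a fixed endpoint ratio close to one. On each, $K(f;\cdot)$ is within $N^{-11}$ of a Taylor polynomial of degree $O(\log N)$. In the variable rescaled to $[-1,1]$, its coefficients are $N^{O(1)}$. So $\ell$ is determined on $\mathcal F$, to within $N^{-10}$, by $O(\log^2N)$ bounded numbers known to precision $N^{-O(1)}$. These numbers are $s,\mu,\beta,\nu$, the local moments of $m$, and its two tail masses. Choose one model from each nonempty cell. ∎

Call $P',P''\in\mathcal P$ *separated* if some event determined by $Y_1,\dots,Y_N$ has probability at least $3/4$ under every twin of $P'$, and at most $1/4$ under every twin of $P''$.

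**Lemma A2.** *If $P'$ and $P''$ are not separated, then $\operatorname{dist}(P',P'')\lesssim N^{-\gamma+10\eta/\kappa}$.*

*Proof of Proposition 1, given Lemma A2.* Take $n_0=\lceil\log^4n\rceil$ blocks of length $N=\lfloor n/(2n_0)\rfloor$, with gaps of length $N$. By (12), the clusters alive in two blocks have total intensity $O(n_0N^{-\alpha})$. Replace their contribution to each block by an independent copy. This couples the blocks to independent blocks, with failure probability $O(n_0^2N^{-\alpha})=o(1)$.

For each separated pair in $\mathcal N$, fix a separating event and choose a winner by majority over the blocks. Let $\hat P_n$ be a member of $\mathcal N$ that loses no vote, or an arbitrary member if there is none.

Let $P^*\in\mathcal N$ be a twin of the true model $P$. By Hoeffding's inequality, $P^*$ loses some vote with probability at most $|\mathcal N|e^{-n_0/8}+o(1)=o(1)$. Otherwise, neither $P^*$ nor $\hat P_n$ loses a vote, so they are not separated. Nor are $P$ and $P^*$ separated, since $P$ is a twin of both. Apply Lemma A2 twice. ∎

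It remains to prove Lemma A2. From now on, $P'$ and $P''$ are not separated. For any statistic $T$ and $\epsilon>0$, thresholding at $(t'+t'')/2$ and Markov's inequality give

$$\left.\begin{array}{l}\mathbb E(t'-T)_+\le\epsilon\text{ under all twins of }P'\\ \mathbb E(T-t'')_+\le\epsilon\text{ under all twins of }P''\end{array}\right\}\ \Longrightarrow\ t'-t''\le8\epsilon.\tag{14}$$

### A.2 Volatility, jumps, and fast components

**Lemma A3.** *We have $|s'-s''|+\|w'-w''\|\lesssim N^{-1/2}$. For integers $1\le h\le N/4$,*

$$\Big|\int(1-e^{-hr})(m'-m'')(\mathrm dr)\Big|\lesssim\sqrt{h/N}.\tag{15}$$

*Proof.* By (2), the $j$th cumulant of $\xi_t$ given $\xi_0=x$ is

$$j!\,xe^{-rt}\big(s(1-e^{-rt})\big)^{j-1}.\tag{16}$$

Joint cumulants of $Y$ are integrals of the corresponding products under $\mathbf N$.

Let $\Pi,\Pi'$ be nonconstant monomials of degree at most five in the increments over $\{0,h,2h\}$ and over $\{t,t+h,t+2h\}$, where $t>2h$. A cluster contributes to $\Pi\Pi'$ only if $\xi_{2h}>0$.

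By (16), the conditional mean of $\Pi'$ given $\xi_t$ is a polynomial without constant term. Its coefficients are polynomials in $e^{-rh}$ that vanish at $r=0$. Conditioning further on $\xi_{2h}$ adds a factor $O(e^{-r(t-2h)})$. Hence

$$\Big|\int\Pi\Pi'\,\mathrm d\mathbf N_r\Big|\lesssim(1-e^{-rh})e^{-r(t-2h)},$$

and the sum over integers $t>2h$ is $O(h)$.

In the cumulant expansion of the covariance of two such monomials in $Y$, every term contains a cumulant linking the two groups. The other factors are bounded. So the time average of a monomial over $\lfloor N/2\rfloor$ positions has variance $O(h/N)$.

Finite differences of the Laplace transform with step $1/N$ show that twins have the same moments of order at most five, up to $O(1/N)$. By (14) applied to $\pm T$, the joint moments and cumulants of these increments differ by $O(\sqrt{h/N})$ between $P'$ and $P''$.

Call a bounded quantity *resolved* if its values at $P'$ and $P''$ differ by $O(N^{-1/2})$. Let $c_k=\int\xi_0^k\,\mathrm d\mathbf N_r$. By (3),

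$$c_2=s^2(1+w_1+w_2/2),\qquad c_k=(k-1)sc_{k-1}+s^kw_k/k\quad(k\ge2).\tag{17}$$

Put $q=e^{-r}$. Since $\int(\xi_h-\xi_0)^2\mathrm d\mathbf N_r=2c_2(1-q^h)$, the quantity $c_2\int p(q)\,m(\mathrm dr)$ is resolved for each fixed polynomial $p$ with $p(1)=0$. By (8), it is bounded away from zero if $p>0$ on $(0,1)$.

Write $\tilde c=c_3-2sc_2$. Direct calculation from (16) gives

$$\int(\xi_1-\xi_0)^3\mathrm d\mathbf N_r=3\tilde c\,q(1-q),$$

$$\int(\xi_1-\xi_0)^2(\xi_2-\xi_1)\,\mathrm d\mathbf N_r=-(1-q)^2\big[\tilde c(1+2q)+2sc_2\big],$$

$$\int(\xi_1-\xi_0)^k\mathrm d\mathbf N_r=c_k\big[1-q^k+(q-1)^k\big]+\sum_{2\le i<k}c_is^{k-i}p_{k,i}(q).$$

Here the $p_{k,i}$ are fixed polynomials vanishing at $1$, and the bracket multiplying $c_k$ is positive on $(0,1)$. These identities resolve, in order, $\tilde c/c_2$, $s$, $c_4/c_2$ and $c_5/c_2$. By (17), they resolve the third, fourth and fifth moments of $\tilde w=s^2w/c_2$.

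In the family (7), $\tilde w_4=\tilde w_3(3-\nu)/\beta$ and $\tilde w_5=\tilde w_4(4-\nu)/\beta$. Therefore

$$\tilde w_3'\big(|\beta'-\beta''|+|\nu'-\nu''|\big)\lesssim N^{-1/2}.$$

The measure $\tilde w$ equals $\tilde w_3$ times a measure that is $\|\cdot\|$-Lipschitz in $(\beta,\nu)$. Thus $\|\tilde w'-\tilde w''\|\lesssim N^{-1/2}$, including when an intensity vanishes. Finally, $s^2/c_2=1-\tilde w_1-\tilde w_2/2$ resolves $c_2$. Both assertions follow. ∎

### A.3 Random probes

Sections A.3 and A.4 do not use the lower bound on $m([A^{-1},A])$. Their estimates therefore also apply to $(Y_{ht})_t$ for any $h\ge1$, since speeding up time preserves the other conditions.

Fix an integer $d$ so large that $B=30d^2$ satisfies $d\ge B^{1/2-\eta}$. A *scale* is a power $L=B^l$ in $[N^{6\eta},N^{\kappa/(\alpha+\kappa)}]$. Associate with it

$$\lambda=L^{1/\vartheta}N^{-2\eta}\ge N^\eta,\qquad\rho=(\lambda L)^{-1}=L^{-1/\kappa}N^{2\eta}.$$

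Considering $\alpha\ge\kappa$ and $\alpha<\kappa$ separately gives

$$\rho^\alpha L/N\le N^{-2\gamma+2\eta}.\tag{18}$$

A *probe* is a random weight of mass $\lambda$ on the integers in $[0,L)$, defined as follows.

- If $\Theta<2$, put the whole mass at a uniformly chosen point.
- If $\Theta\ge2$, call the intervals $[jB^k,(j+1)B^k)$ cells of level $k$, and select $[0,L)$. Split each selected cell into $d$ consecutive groups of $30d$ subcells. Select one subcell from each group, uniformly and independently. Spread the mass equally over the left endpoints of the $d^l$ selected cells of level zero.

In the second case, each point has weight $\omega=\lambda/d^l\le N^{-\eta}$.

**Lemma A4.** *There is $\zeta>0$, independent of $M$, with the following property. If $f$ is a probe and $g$ is a fixed sum of $2M$ real translates of probe realizations, then $\mathbb E_fe^{Q(2f,g)}=1+O(N^{-\zeta})$.*

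*Proof.* Suppose $\Theta<2$. There are $O(1)$ positions within distance one of the support of $g$. At these, $e^Q\le e^{\ell(2f)}\lesssim\lambda^\Theta$. At distance $t\ge1$, (12) gives $Q\lesssim t^{-\alpha}$. The expectation is therefore $1+O(\lambda^\Theta/L+L^{-\alpha/2})$, and $\lambda^\Theta/L=N^{-2\eta\Theta}$.

Suppose $\Theta\ge2$. By subadditivity and Hölder's inequality, it suffices to bound $\mathbb E_fe^{4MQ(f,g)}$ when $g$ is a single translated probe. Call a cell of level $k<l$ *near* if it is within distance $B^k$ of the support of $g$. Declare the root near. Let $Z_k$ count the selected near cells of level $k$.

The parent of a near cell is near. Around any cell of level $k+1$, the relevant support of $g$ is covered by $3d$ intervals of length $B^k$. So the cell has at most $15d$ near subcells. The number of these that are selected is a sum of independent Bernoulli variables with total mean at most $1/2$. Consequently,

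$$\mathbb E\big[e^{tZ_k}\mid\text{levels above }k\big]\le e^{(e^t-1)Z_{k+1}/2}\le e^{tZ_{k+1}},\qquad0\le t\le1.\tag{19}$$

Assign each cluster to the smallest $k\in\{0,\dots,l-1\}$ such that its lifetime is at most $B^k$, or to $k=l$ if there is none. A cluster of class $k$ that is alive somewhere on the support of $g$ can meet only near cells of level $k$.

For a selected cell $C$ of that level, the integral of $1-e^{-\langle f1_C,\xi\rangle}$ over class $k$ is $O(\omega d^k)$, by the first moment. It is also $O(B^{-\alpha k})$. Indeed, for $k\ge1$, a contributing cluster covers one of $O(1)$ fixed intervals of length $B^{k-1}/3$, so (12) applies. Thus

$$Q(f,g)\le\sum_ka_kZ_k,\qquad a_k=O\big(\min\{\omega d^k,B^{-\alpha k}\}\big).$$

Since $d\le\sqrt B$, a weighted geometric mean gives $a_k\lesssim\omega^{\alpha/(1+\alpha)}B^{-\alpha k/(2+2\alpha)}$. Hence $\sum a_k\lesssim N^{-\alpha\eta/2}$. Iterating (19) bounds the required expectation by $\exp(4M\sum a_k)$. ∎

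For $1\le i\le M$, call $[5(i-1)L,5iL]$ the $i$th *window*. Let $f_i^0$ and $f_i^1$ be probes translated by $(5i-4)L$ and $(5i-2)L$. All $2M$ probes are independent, and $S$ denotes their joint realization. Put

$$D_i(\xi)=\big|e^{-\langle f_i^1,\xi\rangle}-e^{-\langle f_i^0,\xi\rangle}\big|,\qquad y=r/\rho,\qquad\psi=\min\{\sqrt y,\ y^{-1}+\lambda^{-1}\}.$$

The next lemma shows that products of the $D_i$ select speeds close to $\rho$.

**Lemma A5.** *For every $S$, every set $\mathcal I$ of $k\ge2$ windows, and $t\ge10ML$,*

$$\int\prod_{i\in\mathcal I}D_i\,\mathrm d\mathbf N_r\lesssim H(rL)\psi^{k-2},\qquad\int1_{\{\xi_t>0\}}\prod_{i\in\mathcal I}D_i\,\mathrm d\mathbf N_r\lesssim H(rL)\psi^{k-2}\frac L{yt}.$$

*These bounds hold for any jump measure with $w_1=O(1)$.*

*Proof.* Start a cluster from $x$ at the beginning of window $i$, and measure time $\tau$ from there. We need three bounds that are uniform in $x$.

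First, $\mathbb E_x|\xi_\tau-x|\le xr\tau+\sqrt{2sxr\tau}$. Also $|e^{-u}-e^{-v}|\lesssim|u-v|/(1+v)$ for $u,v\ge0$. Comparing both exponentials in $D_i$ with $e^{-\lambda x}$ gives $\mathbb E_xD_i\lesssim\sqrt y$ for $y\le1$. For $y>1$ this is trivial.

Second, Jensen's inequality gives

$$D_i\le\sum_\tau\lambda^{-1}(f^0_{i,\tau}+f^1_{i,\tau})e^{-\lambda\xi_\tau},\tag{20}$$

where only times $\tau\ge L$ occur. By (2),

$$\mathbb E_x[e^{-\lambda\xi_\tau};\xi_\tau>0]=e^{-xu_{r\tau}(\lambda)}-e^{-xu_{r\tau}(\infty)}\le\frac{u_{r\tau}(\infty)}{u_{r\tau}(\lambda)}-1=\frac1{s\lambda(1-e^{-r\tau})}\lesssim\frac1y+\frac1\lambda.$$

Together with the first bound, this yields $\mathbb E_x[D_i;\ \xi>0\text{ throughout window }i]\lesssim\psi$.

Third, $\xi$ is a supermartingale and $ze^{-\lambda z}\le1/\lambda$. So (20) gives $\mathbb E_x[D_i\xi_{5L}]\le2/\lambda$. From height $z$, the probability of surviving a further time $t/2$ is at most $2z/(srt)$. Hence the expectation of $D_i$ on survival until the absolute time $t$ is $O(1/(\lambda rt))=O(L/(yt))$.

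If the product of the $D_i$ is nonzero, the cluster is alive on the last fifth of the first window of $\mathcal I$, and throughout its $k-2$ intermediate windows. The first event has measure $O(H(rL))$ by (12). Apply the Markov property backwards through the windows. In the last window, use $D_i\le1$ for the first assertion and the third bound for the second. ∎

Define the kernel

$$G(r)=\int\prod_{i=1}^MD_i^2\,\mathrm d\mathbf N_r.\tag{21}$$

**Lemma A6.** *Uniformly in $S$, we have $G(r)\lesssim H(rL)\psi^{M-2}\lesssim\log N$, and $G(r)\gtrsim1$ for $\rho\le r\le2\rho$. Uniformly in $r$, the kernel is $O(\log N)$-Lipschitz in $(s,w)$.*

*Proof.* The upper bound follows from Lemma A5 and $H(rL)\le\log(1+\lambda/y)$.

By (3), $\mathbf N_r(\lambda\xi_0\in[1,2])\gtrsim1$. On this event, $Z_t=\lambda\xi_{Lt}$ solves

$$\mathrm dZ=-(y/\lambda)Z\,\mathrm dt+\sqrt{2syZ}\,\mathrm dB.$$

For $y\in[1,2]$, its coefficients are uniformly bounded and nondegenerate on $[1/2,5]$. The uniform support theorem [15, Section I.8] says that such a diffusion follows a given Lipschitz curve to a given accuracy with probability bounded below. So, with probability $\gtrsim1$, $\lambda\xi$ lies in $[1,2]$ on all supports of the $f_i^0$ and in $[3,4]$ on all supports of the $f_i^1$. Then every $D_i\ge e^{-2}-e^{-3}$.

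The parameter $s$ only multiplies paths, and $|\partial_se^{-sx}|\le1/s$. Thus the $s$-derivative of the integrand in (21) is $O(\prod D_i)$. The measure $\mathbf N_r$ is affine in $w$, so its variation is dominated by $\|w'-w''\|$ times the cluster measure with jump measure $|w'-w''|/\|w'-w''\|$. Lemma A5 bounds both contributions. ∎

### A.4 Variance of the probe statistics

For $F:\{0,1\}^{2M}\to\mathbb R$ and $I\subset\{1,\dots,2M\}$, let $\Delta_IF=\sum_{J\subset I}(-1)^{|I\setminus J|}F(1_J)$. These are the coefficients of $F$ as a multilinear polynomial, so

$$\Delta_I(F_1F_2)=\sum_{J\cup J'=I}\Delta_JF_1\,\Delta_{J'}F_2.\tag{22}$$

Let $k,p\ge1$ be fixed integers. Suppose that $\sup|F|\le u\le1/2$ and that $|\Delta_JF|\le v$ whenever $|J|\ge k$. Then

$$|\Delta_Ie^F|+|\Delta_I\log(1+F)|\lesssim v+u^p\qquad(|I|\ge kp).\tag{23}$$

To see this, expand in powers of $F$ with remainder $O(u^p)$ and use (22). Any cover of $I$ by fewer than $p$ sets contains a set of size at least $k$.

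For $x\in\{0,1\}^{2M}$, set

$$f_{x,i}=f_i^{x_{2i-1}}+f_i^{x_{2i}},\qquad f_x=\sum_if_{x,i}.$$

For integers $1\le h\le N^{4\eta}$ and $1\le t\le N/2$, let $f_x^{h,t}$ be the image of $f_x$ under $\tau\mapsto h\tau+t$. It belongs to $\mathcal F$ for large $N$. By construction,

$$\Delta_{\{1,\dots,2M\}}K(f_\cdot^{h,t};r)=-G(hr).\tag{24}$$

Fix $h$ and write $W_x=W(f_x^{h,t})$. For a function $\chi(S)$, let $[\chi,V]$ denote the average of $\mathbb E_S[\chi V]$ over the integers $1\le t\le N/2$.

**Lemma A7.** *There is an integer $M_0$, independent of $M$, such that for all $|\chi|\le1$,*

$$\mathbb E\big|[\chi,W_x]-\mathbb E_S\chi\big|\lesssim N^{-4c_*},\tag{25}$$

$$\mathbb E\big|[\chi,\Delta_IW]\big|\lesssim N^{-\gamma+4\eta}\qquad(|I|\ge M_0).\tag{26}$$

*The expectations may be taken under any twin of the model that defines $W$.*

*Proof.* Passing to a twin multiplies each $W_x$ by $1+O(N^{-10})$. Since $W_x\ge0$ has mean one, it suffices to work under the defining model.

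Rescale time by $h$. Let $g$ be a fixed sum of $2M$ translated probe realizations, supported in $[t,\infty)$ with $t\ge0$. Decompose

$$e^{Q(f_x,g)}=e^{F(x)}\prod_i\Lambda_i(x),\qquad\Lambda_i(x)=e^{Q(f_{x,i},g)}.$$

The factors $\Lambda_i$ are independent under the law of $S$ and involve disjoint coordinates of $x$. Moreover,

$$1\le\Lambda_i\le e^{Q(2f_i^0,g)+Q(2f_i^1,g)}.$$

A set $J'$ of coordinates touches at least $|J'|/2$ windows. Lemma A4 therefore gives

$$\mathbb E_S\Big|\Delta_{J'}\prod_i\Lambda_i\Big|\lesssim N^{-\zeta|J'|/2}.\tag{27}$$

Only clusters that meet the probes of two different windows contribute to $F$. By (12), $|F|\lesssim L^{-\alpha}$ for every $S$.

If $|J|\ge12$, then $J$ touches at least six windows and $\Delta_JF=\Delta_JQ(f_\cdot,g)$. The corresponding integrand in (11) is bounded by $1_{\{\langle g,\xi\rangle>0\}}$ times the product of six of the $D_i$. Since $\psi^4+\psi^4/y\lesssim\psi^2$, Lemma A5 gives

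$$|\Delta_JF|\lesssim\min\{1,L/t\}\int H(rL)\psi^2\,m(\mathrm dr)\lesssim v_t:=\min\{1,L/t\}\,\rho^\alpha\log N.$$

For the last step, use $\psi^2\lesssim\min\{y,y^{-2}\}+\lambda^{-2}$. The first term is summed over dyadic ranges of $y$ using (8). By (12), the second contributes $O(\lambda^{-2}L^{-\alpha})=O(\rho^\alpha)$.

Let $p=\lceil1/(\alpha\eta)\rceil$. By (23), $|\Delta_Je^F|\lesssim v_t+N^{-2}$ for $|J|\ge12p$. Take $M_0=12p+\lceil4/\zeta\rceil$. If $|J\cup J'|\ge M_0$, then $|J|\ge12p$ or $|J'|\ge4/\zeta$. So (11), (22) and (27) yield

$$\mathbb E_S\big|\mathbb E[\Delta_IW(f_\cdot)\,W(g)]\big|=\mathbb E_S\big|\Delta_Ie^{Q(f_\cdot,g)}\big|\lesssim v_t+N^{-2}\qquad(|I|\ge M_0).\tag{28}$$

Now expand the square of $[\chi,\Delta_IW]$ using two independent copies of $S$. In each term, write the later factor as a signed sum of $O(1)$ variables $W(g)$, and apply (28) to the earlier one. Returning to the original time unit,

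$$\mathbb E[\chi,\Delta_IW]^2\lesssim\frac1N\sum_{t=0}^N(v_{t/h}+N^{-2})\lesssim\frac{hL\rho^\alpha\log^2N}N+N^{-2}.$$

By (18), this proves (26).

For (25), subadditivity and (27) give $\mathbb E_Se^{Q(f_x,g)}\lesssim1$ at every lag. At lags $t\ge10MhL$ in the original time unit, (12) gives $e^Q-1\lesssim t^{-\alpha}$. The variance is therefore $O(hL/N+N^{-\alpha}\log N)=O(N^{-\alpha/2})$. ∎

### A.5 Comparison of the slow components

The statistics above depend on the unknown model through their normalization. The next lemma removes this dependence by an iteration that gains a factor $N^{-c_*}$ at each step.

**Lemma A8.** *Let $p=\lceil1/c_*\rceil$ and $2M\ge p^2M_0$. At each scale there is a realization $S$ whose kernel $G$, computed under $P'$, satisfies*

$$\Big|\int G(hr)(m'-m'')(\mathrm dr)\Big|\lesssim N^{-\gamma+9\eta}\quad\text{for all integers }1\le h\le N^{4\eta}.$$

*Proof.* Let $W'$ and $W''$ be normalized by $P'$ and $P''$. Then $W''_x=b_xW'_x$, where

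$$b_x=\exp\big\{\ell''(f_x^{h,t})-\ell'(f_x^{h,t})\big\}.$$

This factor depends on $S$ and $h$, but not on $t$.

Fix $x$ and $h$, and let $E=\{S:\log b_x>N^{-c_*}\}$. The statistic $T=[1_E,W''_x]$ satisfies $T\ge\exp(N^{-c_*})[1_E,W'_x]$. Apply (25) under both families of twins, and then (14). This gives $\mathbb P_S(E)\lesssim N^{-3c_*}$. The same holds with the two models exchanged. By a union bound,

$$\mathcal G_0=\{S:|\log b_x|\le N^{-c_*}\text{ for all }x,h\}$$

has probability $1-o(1)$.

Put $\epsilon_k=2^{2M+1}N^{-kc_*}+N^{-\gamma+9\eta}$. For $k\ge1$, define

$$\mathcal G_k=\{S\in\mathcal G_{k-1}:|\Delta_Ib|\le\epsilon_k\text{ for all }h\text{ and all }|I|\ge kM_0\}.$$

The corresponding bound with $k=0$ holds on $\mathcal G_0$. We show by induction that $\mathbb P_S(\mathcal G_k)=1-o(1)$ for $k\le p$.

Fix $h$ and $|I|\ge(k+1)M_0$. Set $\chi=1_{\mathcal G_k}\operatorname{sign}(\Delta_Ib)$ and

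$$T=[\chi,\Delta_IW'']=\sum_{J\cup J'=I}[\chi\Delta_Jb,\ \Delta_{J'}W'].$$

Under twins of $P''$, (26) gives $\mathbb E|T|\lesssim N^{-\gamma+4\eta}$. Under twins of $P'$, the terms of the sum are of two kinds.

- If $|J'|\ge M_0$, the term is $O(N^{-\gamma+4\eta})$ in $L^1$ by (26), because $\chi\Delta_Jb$ is bounded.
- If $|J'|<M_0$, then $|J|\ge kM_0$ and $|\chi\Delta_Jb|\le\epsilon_k$. By (25), the term is within $O(\epsilon_kN^{-4c_*})$ in $L^1$ of zero when $J'\ne\emptyset$, and of $\mathbb E_S[\chi\Delta_Ib]$ when $J'=\emptyset$.

Since $5\eta\le c_*$, (14) now gives

$$\mathbb E_S\big[1_{\mathcal G_k}|\Delta_Ib|\big]\lesssim N^{-\gamma+4\eta}+\epsilon_kN^{-4c_*}\lesssim N^{-5\eta}\epsilon_{k+1}.$$

Markov's inequality and a union bound over $I$ and $h$ give $\mathbb P_S(\mathcal G_k\setminus\mathcal G_{k+1})\lesssim N^{-\eta}$. This completes the induction.

Choose any $S\in\mathcal G_p$. Applying (23) to $F=b-1$, with $k=pM_0$, gives

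$$|\Delta_{\{1,\dots,2M\}}\log b|\lesssim N^{-\gamma+9\eta}.$$

By (24), the left side equals $|\int G'(hr)\,m'(\mathrm dr)-\int G''(hr)\,m''(\mathrm dr)|$, where $G'$ and $G''$ are the kernels of the two models. Lemmas A3 and A6 give $\sup|G'-G''|\lesssim N^{-1/2}\log N$. ∎

### A.6 Summation over speeds: proof of Lemma A2

By Lemma A3, it remains to bound $\theta'-\theta''$. We combine the kernels into an exact partition of unity by convolving them in $\log r$.

Choose scales $L_1<\dots<L_{j_*}$, including the smallest and the largest, such that $\rho_j/\rho_{j+1}\le N^\eta$ and $j_*\le2+2/(\kappa\eta)$. Let $G_j$ be the kernel supplied by Lemma A8 at scale $L_j$, and put $G_0(r)=(1-e^{-r})^M$. Define

$$T_j(h)=\int G_j(hr)(m'-m'')(\mathrm dr).$$

For real $h$, we claim that

$$|T_j(h)|\lesssim N^{-\gamma+9\eta}\qquad(j\ge1,\ N^\eta\le h\le N^{4\eta}),\tag{29}$$

$$|T_0(h)|\lesssim N^{-1/2+4\eta/\kappa}\qquad(N^\eta\le h\le N^{8\eta/\kappa}).\tag{30}$$

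At all positive integers up to the stated upper limits, these follow from Lemma A8 and from (15) after a binomial expansion. By Lemma A1 and (24), each $T_j$ is analytic and bounded by $N^{O(1)}$ on a fixed sector. Its $k$th derivative for $h\ge N^\eta/2$ is therefore $O(N^{O(1)-k\eta})$. Lagrange interpolation at the $k$ integers just below $h$, for a large fixed $k$, proves the claim.

Introduce independent real random variables $V_0,\dots,V_{j_*}$. The distribution function of $V_0$ is $G_0(e^u)$. For $j\ge1$, the density $p_j(u)$ of $V_j$ is proportional to $G_j(\rho_je^u)$. By Lemma A6, its normalizing integral is bounded below, and

$$p_j(u)\lesssim H(e^u/\lambda_j)\min\{e^{u/2},\,e^{-u}+N^{-\eta}\}^{M-2}.$$

Also $\int_0^\infty H(e^u/\lambda_j)\,\mathrm du\lesssim\log^2N$. Taking $M$ large in terms of $\eta$ and $j_*$, we obtain

$$\mathbb P\Big(\sum_{j=0}^{j_*}|V_j|>\eta\log N\Big)\lesssim N^{-2}.\tag{31}$$

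Let $V=\sum_jV_j$ have density $p_V$, and put

$$F(v)=\int p_V(\log r-v)(m'-m'')(\mathrm dr).$$

By Fubini's theorem, $\theta'-\theta''=\int_{\mathbb R}F(v)\,\mathrm dv$. Split this integral at

$$v_-=\log\rho_{j_*}-3\eta\log N,\qquad v_+=\log\rho_1-2\eta\log N.$$

*Intermediate speeds.* Every $v\in[v_-,v_+]$ satisfies $\rho_je^{-v}\in[N^{2\eta},N^{3\eta}]$ for some $j\ge1$. Up to a bounded normalizing factor,

$$F(v)=\mathbb E\,T_j\big(\rho_je^{-v-(V-V_j)}\big).$$

By (29), (31) and $\sup|T_j|\lesssim\log N$, this is $O(N^{-\gamma+9\eta})$. The interval has length $O(\log N)$.

*Fast speeds.* We have

$$\int_{v_+}^\infty F(v)\,\mathrm dv=\mathbb E\,T_0\big(e^{-v_+-(V-V_0)}\big).$$

Here $e^{-v_+}=L_1^{1/\kappa}$ is of order $N^{6\eta/\kappa}$. By (30) and (31), the contribution is $O(N^{-1/2+4\eta/\kappa})$.

*Slow speeds.* We have

$$\int_{-\infty}^{v_-}F(v)\,\mathrm dv=\int\mathbb P(V\ge\log r-v_-)(m'-m'')(\mathrm dr).$$

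By (8) and (31), its absolute value is $O((e^{v_-}N^\eta)^\alpha+N^{-2})$. Since $e^{v_-}N^\eta=L_{j_*}^{-1/\kappa}$, this is $O(N^{-\alpha/(\alpha+\kappa)})$.

Each of the three contributions is $O(N^{-\gamma+10\eta/\kappa})$. This proves Lemma A2 and **Proposition 1**. ∎

## Appendix B. Proof of Proposition 2

**Part (a).** We first extract independent gamma noise from $Y$. Let $\mathbf N_r^0$ be the part of $\mathbf N_r$ coming from the excursion measure $\mathbf n$, and put $q=e^{-r}$. Restricted to $\{\xi_{-1}=0\}$, the Laplace exponent of $\xi_0$ is

$$\log(1+s\lambda)-\log(1+su_r(\lambda))=\log(1+s\lambda(1-q)).$$

Multiplying the corresponding Lévy density by the extinction probability from (2) gives

$$\mathbf N_r^0(\xi_{-1}=0,\ \xi_0\in\mathrm dx,\ \xi_1=0)=\exp\Big(-\frac{x(1+q)}{s(1-q)}\Big)\frac{\mathrm dx}x.$$

Choose $r_0>0$ with $m([r_0,\infty))\ge\theta_1$. After integration against $m$, this measure dominates $\theta_1e^{-x/c}\mathrm dx/x$, where $c=s\tanh(r_0/2)$. These clusters are alive at only one integer. Hence

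$$(Y_1,\dots,Y_n)\overset{d}{=}\Gamma+\tilde Y,$$

where $\Gamma$ has independent gamma coordinates with shape $\theta_1$ and scale $c$, and $\tilde Y$ is independent of $\Gamma$.

Let $g$ be this gamma density. For $0<x\le1$, the squared Hellinger distance between $g$ and its translate by $x$ is at most a constant times

$$\int_0^{2x}g+x^2\int_x^\infty\big((\sqrt g)'\big)^2=O(x^{\theta_1}),$$

because $\theta_1<2$. This is the classical bound for a nonregular location family [16].

Write $r=r_n$ and $\epsilon=r^\alpha$. The perturbed process is $Y+Z$, where $Z$ is an independent stationary jump CIR process with model $(s,w,\epsilon\delta_r)$. Condition on $(\tilde Y,Z)$ and use subadditivity of the squared Hellinger distance over coordinates. For small $x$, the total variation distance is at most

$$\mathbb P\Big(\max_{1\le t\le n}Z_t>x\Big)+C\Big(n\,\mathbb E\min\{Z_0,x\}^{\theta_1}\Big)^{1/2}.\tag{32}$$

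For $0<z\le1$, (4) gives

$$\mathbb E\min\{1,Z_0/z\}\lesssim1-\mathbb Ee^{-Z_0/z}\lesssim\epsilon\log(2/z).$$

Integrating the resulting tail bound yields $\mathbb E\min\{Z_0,x\}^{\theta_1}\lesssim\epsilon x^{\theta_1}\log(2/x)$.

The process $Z_t+\epsilon rs(1+w_1)(n-t)$ is a nonnegative supermartingale on $[0,n]$. Its maximal inequality, conditionally on $Z_0$, bounds the first term of (32) by $O(\epsilon\log(2/x)+n\epsilon r/x)$.

Take $x=r^{1/(1+\theta_1)}$, so that $x^{\theta_1}=r/x=r^{\kappa_1}$. Since $n\epsilon r^{\kappa_1}=\log^{-2}n$, both terms of (32) tend to zero.

**Part (b).** Take $s=1$, $w=0$ and $m=\theta_0\delta_1$, with $\Theta/2\le\theta_0<\Theta$. This model and its perturbations in part (a) belong to $\mathcal P$ for large $n$. Their targets differ by at least a constant times $r_n^\alpha$. By choosing $\theta_0$ and $\theta_1$, we can make $\kappa_1$ arbitrarily close to $\kappa$.

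For the exponent $1/2$, compare $\theta_0\delta_1$ with $(\theta_0+\epsilon)\delta_1$, where $\epsilon=n^{-1/2}/\log n$. The initial law is gamma with shape $\theta$. A transition from $x$ draws a Poisson variable $\Pi$ with mean $x/(e-1)$, and then a gamma variable with shape $\theta+\Pi$ and scale $1-e^{-1}$.

Changing a gamma shape of at least $\theta_0$ by $\epsilon$ costs $O(\epsilon^2)$ in relative entropy. By the chain rule and data processing, the relative entropy of the two samples is $O(n\epsilon^2)=o(1)$.

Thus, for either value of $\gamma$, there are pairs in $\mathcal P$ whose sample laws have total variation distance $o(1)$ and whose targets are more than $2n^{-\gamma-\varepsilon}$ apart. No estimate lies within $n^{-\gamma-\varepsilon}$ of both targets. The two error probabilities therefore sum to at least $1-o(1)$. ∎

## Appendix C. Proof of Proposition 3

Put $r=n^{-1/(1+\alpha)}$. Consider clusters with speed $r'\in(r,2r]$ that are born in $[0,n/2]$ and have height at least one between ages $1/r'$ and $4/r'$. At unit speed, such clusters are born at a positive rate. By time scaling, their total intensity is at least a constant times $nr\,m((r,2r])$, and hence at least some $c_1>0$. For large $n$, each contributes at least $1/r$ to $Y_1+\dots+Y_n$.

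Thin these clusters to total intensity exactly $c_1$. Their total contribution is independent of the rest of the sum. It is zero with probability $e^{-c_1}$ and at least $1/r$ otherwise.

Whatever the value of the rest, one of these two alternatives places the sum at distance at least $1/(2r)$ from $n\mathbb EY_0$. This therefore happens with probability at least $\min\{e^{-c_1},1-e^{-c_1}\}$. Since $1/(nr)=n^{-\alpha/(1+\alpha)}$, the claim follows. ∎

## References

[1] H. Yoshioka, Y. Yoshioka. Assessing fluctuations of long-memory environmental variables based on the robustified dynamic Orlicz risk. arXiv preprint, December 2023.

[2] R. K. Adenstedt. On large-sample estimation for the mean of a stationary random sequence. *Ann. Statist.* 2 (1974).

[3] A. Samarov, M. S. Taqqu. On the efficiency of the sample mean in long-memory noise. *J. Time Ser. Anal.* 9 (1988).

[4] O. E. Barndorff-Nielsen. Superposition of Ornstein–Uhlenbeck type processes. *Theory Probab. Appl.* 45 (2001).

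[5] D. Grahovac, N. N. Leonenko, M. S. Taqqu. Limit theorems, scaling of moments and intermittency for integrated finite variance supOU processes. *Stochastic Process. Appl.* 129 (2019).

[6] I. V. Curato, R. Stelzer. Weak dependence and GMM estimation of supOU and mixed moving average processes. *Electron. J. Stat.* 13 (2019).

[7] G. Faÿ, F. Roueff, P. Soulier. Estimation of the memory parameter of the infinite-source Poisson process. *Bernoulli* 13 (2007).

[8] M. Herrera-Marín. Minimax and adaptive inference for branching ratios under long memory. arXiv:2609.38267 (2026).

[9] L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65 (1983).

[10] S. Ghosal, A. W. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29 (2001).

[11] I. Benjamini, R. Pemantle, Y. Peres. Unpredictable paths and percolation. *Ann. Probab.* 26 (1998).

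[12] E. Arias-Castro, E. J. Candès, H. Helgason, O. Zeitouni. Searching for a trail of evidence in a maze. *Ann. Statist.* 36 (2008).

[13] J. Pitman, M. Yor. A decomposition of Bessel bridges. *Z. Wahrsch. Verw. Gebiete* 59 (1982).

[14] Z. Li. *Measure-Valued Branching Markov Processes*. Springer, 2011.

[15] R. F. Bass. *Diffusions and Elliptic Operators*. Springer, 1998.

[16] I. A. Ibragimov, R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.
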